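# Optimal importance sampling for overdamped Langevin dynamics in a dimension-free number of descent steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time averages along the overdamped Langevin dynamics converge slowly when the target distribution has several modes. A standard remedy is to add a biasing potential and to reweight the trajectory. Chak, Lelièvre, Stoltz and Vaes proposed to optimize this potential by a steepest descent for the asymptotic variance. This functional is not convex, its minimizers are typically singular, and the convergence of the descent was left open. We prove that a regularized form of the descent reaches the global infimum, to a prescribed accuracy, after a number of steps that is polynomial in the height and the curvature of the energy barriers. The bound involves neither the dimension nor the number of metastable states. It holds for a given observable, and also for the worst case over all bounded observables. In the latter case, a step consists in learning one slow collective variable, possibly with poor accuracy, and in lowering the potential where this variable changes. Finally, we show that the two problems really differ: using one potential for all observables can cost a factor polynomial in the dimension.

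## 1 Introduction

### 1.1 Context

Equilibrium properties of molecular systems and posterior means in Bayesian statistics are integrals $\mu(f)$ against a probability distribution
$$
\mu=\frac{e^{-V}}{Z}\quad\text{on }\mathbb D^d,\qquad \mathbb D\in\{\mathbb R,\mathbb T\},\qquad \mathbb T=\mathbb R/2\pi\mathbb Z .
$$
The dimension $d$ is large, and the wells of $V$ trap the usual sampling dynamics for exponentially long times. Importance sampling replaces $\mu$ by $\mu_U=e^{-V-U}/Z[U]$, where $U$ is a biasing potential, and estimates $\mu(f)$ by
$$
\mu_U^T(f)=\frac{\int_0^T (fe^U)(X_t)\,dt}{\int_0^T e^U(X_t)\,dt},\qquad dX_t=-\nabla(V+U)(X_t)\,dt+\sqrt2\,dW_t. \tag{1}
$$

Chak, Lelièvre, Stoltz and Vaes [7] asked which $U$ minimizes the asymptotic variance $\sigma_f^2[U]$ of (1), for one observable or for a class of them. For one observable, they solved the problem in dimension 1. In higher dimension they proposed a steepest descent, each step of which solves a Poisson equation and lowers $U$ where the gradient of the solution is large. They also showed that, on the torus, $\sigma_f^2$ need not be convex and has no smooth critical point. The descent is supported in [7] by experiments in dimensions 1 and 2.

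Similar loops are common in molecular simulation. One learns a slow collective variable of the current biased dynamics, updates the bias, and starts again [4, 5]; in [13] the bias is built from the gradient of a learned committor. Convergence results for adaptive biasing, such as [18], assume instead that a good collective variable is given in advance. Other recent works optimize the diffusion matrix [9, 17], obtain biasing potentials from ergodic control [11], or prove polynomial spectral gaps for tempering on particular landscapes [20]. We know of no result that compares the output of such a loop with the best possible bias, or that bounds its number of rounds in high dimension. A priori, one round could be needed for each metastable state.

We study this question under the following assumption. We write $C_P(\nu)$ for the smallest constant such that $\operatorname{Var}_\nu(\varphi)\le C_P(\nu)\int|\nabla\varphi|^2d\nu$ for all bounded Lipschitz $\varphi$.

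**Assumption 1.** There are constants $L>0$, $B\ge2$ and $\kappa\ge1$ such that:

- The potential $V$ is smooth, $e^{-V}$ is integrable, and $\nabla^2V\ge-L\,\mathrm{Id}$.
- There is a probability density $\pi$ with $\mu\le e^B\pi$ and $C_P(\pi)\le\kappa/L$.
- The target satisfies $C_P(\mu)\le e^B\kappa/L$.

The constant $B$ plays the role of a barrier height. By the Holley–Stroock argument [2], the last two items hold if $V=V_0+V_1$, where $\pi\propto e^{-V_0}$ satisfies $C_P(\pi)\le\kappa/L$ and the oscillation of $V_1$ is at most $B$. In particular, every smooth potential on $\mathbb T^d$ is covered. The density $\pi$ is used only in the analysis.

Observables are measurable functions with values in $[0,1]$. We fix a class $\mathcal F$, which is either a finite set of $J$ non-constant observables, or the set of *all* observables, in which case we put $J=1$. We seek to minimize
$$
\Sigma[U]=\sup_{f\in\mathcal F}\sigma_f^2[U],\qquad\text{and we write}\qquad \Sigma_*=\inf_U\Sigma[U].
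$$
The infimum runs over all smooth $U$ such that $e^{-V-U}$ is integrable.

### 1.2 Our contributions

- We prove that a regularized steepest descent converges globally at a dimension-free rate (Theorem 7). Suppose that the variational problem behind the Poisson equation is solved at each step within a factor $\theta\in(0,1]$. Then, for every $\eta\in(0,1/4]$, some iterate satisfies
$$
\Sigma[U_n]\le\frac{1+C\eta}{\theta}\max\Big\{\Sigma_*,\frac1L\Big\},\qquad n\le\Big(\frac{\kappa BJ}{\eta\theta}\Big)^C ,
$$
where $C$ is universal. The initial variance and the number of metastable states may both be exponentially larger than this number of steps.

- The potential obtained has importance weights at most $1/\eta$, and its Hessian is bounded independently of $d$. Singular potentials are therefore not needed to approach the optimum.

- We construct targets for which the best potential for all observables is worse, by a factor $d^{c}$, than potentials tuned to each observable separately (Theorem 12).

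Several ingredients come from elsewhere. The update is an instance of the multiplicative weights method [1], with a lower bound on the weights as in [12]. On finite graphs, reweighting by electrical energy is used in [8], and an expander is built from a few sparse cuts in [14]; the number of rounds in these works grows with the size of the graph. For one observable, the minimization is a form of the mass optimization problem of [6], for which a related dynamics was proposed in [10]. Our smoothing kernel is that of the proximal sampler [16].

The usual analysis of multiplicative weights does not apply directly. The optimal measure may be singular with respect to $\mu$, the gradients are exponentially large, and the variance may come from wells of exponentially small mass. The main new argument, Lemma 6, shows that such wells cannot delay the method, however numerous they are.

**Plan of the paper.** Section 2 collects background material. The descent is defined and analyzed in Section 3. Section 4 compares one observable with all observables, Section 5 gives examples, and Section 6 concludes. Two technical results are proved in Appendix A. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

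## 2 Background: asymptotic variance and smoothing

### 2.1 Asymptotic variance

Let
$$
\ell_f(\varphi)=\int\big(f-\mu(f)\big)\varphi\,d\mu,\qquad \mathcal E_U(\varphi)=\int|\nabla\varphi|^2d\mu_U .
$$
By [7, Lemma 11], under the assumptions made there, $\sigma_f^2[U]=2(Z[U]/Z)^2\mathcal E_U(\phi_U)$. Here $\phi_U$ solves $-\mathcal L_U\phi_U=(f-\mu(f))e^U$, and $\mathcal L_U$ is the generator of the dynamics in (1). The weak form of this equation and the Cauchy–Schwarz inequality give
$$
\sigma_f^2[U]=2\sup_\varphi\frac{\ell_f(\varphi)^2}{\mathcal E_U(\varphi)}, \tag{2}
$$
where $\varphi$ ranges over non-constant bounded Lipschitz functions. We take (2) as the definition for general $U$ and $f$. If $U$ is bounded, then by density $\varphi$ may range over $H^1(\mu)$, and $\phi_U$ is a maximizer.

For any observable, $|f-\mu(f)|\le1$ and $\operatorname{Var}_\mu(f)\le1/4$. When $\mathcal F$ contains all observables,
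$$
\sup_{f\in\mathcal F}\ell_f(\varphi)=\tfrac12\|\varphi-\mu(\varphi)\|_{L^1(\mu)}. \tag{3}
$$
Evaluating $\Sigma[U]$ then amounts to finding the slowest collective variable of the biased dynamics, with amplitude measured in $L^1(\mu)$.

### 2.2 A smoothing kernel

Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. Fix $0<h<1/L$ and set $\alpha=(1-Lh)^{-1}$. Let $G$ denote convolution with $\mathcal N(0,h\,\mathrm{Id})$. Let $X\sim\mu$, let $Y$ be $X$ plus an independent Gaussian vector with this law, and let $\bar\mu$ be the law of $Y$ on $\mathbb D^d$. The conditional law of $X$ given $Y=y$ is the projection to $\mathbb D^d$ of
$$
\mu_y(dx)\propto \exp\Big(-V(x)-\frac{|x-y|^2}{2h}\Big)dx,\qquad x\in\mathbb R^d .
$$
Define
$$
Q\xi(y)=\mu_y(\xi),\qquad \mathcal V\xi(y)=\operatorname{Var}_{\mu_y}(\xi),\qquad P=GQ .
$$
The Markov kernel $P$ preserves $\mu$.

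**Lemma 2.** Let $\xi\in H^1(\mu)$ be bounded, and let $w\ge0$ and $v$ be bounded and measurable. Then
$$
\int w\,\mathcal V\xi\,d\bar\mu\le\alpha h\int|\nabla\xi|^2\,Gw\,d\mu, \tag{4}
$$
$$
|\nabla P\xi|^2\le\frac{\alpha}{h}\,G\mathcal V\xi, \tag{5}
$$
$$
\|\xi-P\xi\|_{L^2(\mu)}^2\le\int\mathcal V\xi\,d\bar\mu, \tag{6}
$$
$$
Gv(z)\le\log Ge^v(x)+\frac{\operatorname{dist}(x,z)^2}{2h}\qquad(x,z\in\mathbb D^d). \tag{7}
$$

*Proof.* The potential of $\mu_y$ has Hessian at least $1/(\alpha h)$, so $C_P(\mu_y)\le\alpha h$ by the Bakry–Émery criterion [2]. Hence $\mathcal V\xi\le\alpha h\,Q|\nabla\xi|^2$. Since $G$ is the adjoint of $Q\colon L^2(\mu)\to L^2(\bar\mu)$, this gives (4).

We have $\nabla Q\xi(y)=h^{-1}\operatorname{Cov}_{\mu_y}(\xi,x)$, and the covariance matrix of $\mu_y$ is at most $\alpha h\,\mathrm{Id}$. Thus $|\nabla Q\xi|^2\le(\alpha/h)\mathcal V\xi$, and Jensen's inequality gives (5).

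As $P=Q^*Q$ lies between $0$ and the identity, $\|\xi-P\xi\|^2\le\langle\xi,\xi-P\xi\rangle=\int\mathcal V\xi\,d\bar\mu$, which is (6). Finally, (7) is the entropy inequality for the Gaussian measures centered at $z$ and at the nearest representative of $x$. ∎

The second item of Assumption 1 enters only through the next lemma, proved in Appendix A. For a vector-valued map, we write $|DF|^2=\sum_i|\nabla F_i|^2$. For a set $E$, we write $\delta_E=\operatorname{dist}(\cdot,E)$.

**Lemma 3.** Let $p\ge B$. If $F\colon\mathbb D^d\to\mathbb R^m$ is bounded and Lipschitz, and if $\mu(E)\ge1/2$, then
$$
\|F-\mu(F)\|_{L^p(\mu)}\le Cp\sqrt{\kappa/L}\;\|DF\|_{L^p(\pi)},\qquad
\|\delta_E\|_{L^p(\pi)}+\|\delta_E\|_{L^p(\mu)}\le Cp\sqrt{\kappa/L}.
$$

## 3 Minimizing the asymptotic variance by steepest descent

### 3.1 Steepest descent method

Fix $\eta\in(0,1/4]$ and $\theta\in(0,1]$, and set
$$
h=\frac{\eta^3}{L},\qquad \Lambda=\frac{\kappa BJ}{\eta\theta}.
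$$
Then $\alpha\le1+\eta$ and $\Lambda\ge8$. Let $T_t(s)=\max\{-t,\min\{s,t\}\}$ denote truncation at level $t$.

The iterates are
$$
U_n=-\log Gw_n,\qquad\text{where}\qquad w_0=1,\quad w_n\ge\eta,\quad \int w_n\,d\bar\mu=1 .
$$
Thus $\mu_{U_n}=(Gw_n)\mu\ge\eta\mu$. We write $\mathcal E_n=\mathcal E_{U_n}$ and $R_n=\Sigma[U_n]/2$. A step has three stages.

- **Learning.** Find $f_n\in\mathcal F$ and a non-constant $\varphi_n\in H^1(\mu)$ whose quotient in (2) is at least $\theta R_n$. Write $\ell_n=\ell_{f_n}$. After scaling and shifting, $0$ is a median of $\varphi_n$ under $\mu$, and
$$
\ell_n(\varphi_n)=1,\qquad \mathcal E_n(\varphi_n)\le\frac1{\theta R_n}. \tag{8}
$$

- **Truncation.** Let $k_n$ be the smallest integer $k\ge1$ such that $\ell_n(T_{2^k}\varphi_n)\ge1-\eta/k$. The collective variable of step $n$ is
$$
\xi_n=2^{-k_n}\,T_{2^{k_n}}\varphi_n\in[-1,1].
$$

- **Update.** Set
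$$
w_{n+1}=\max\big\{\eta,\ w_n\exp(\eta\,\mathcal V\xi_n-s_n)\big\}, \tag{9}
$$
where $s_n\in[0,\eta]$ is chosen so that $\int w_{n+1}\,d\bar\mu=1$.

The integer $k_n$ exists because
$$
1-\ell_n(T_t\varphi_n)\le\int(|\varphi_n|-t)_+\,d\mu\le\frac{\|\varphi_n\|_{L^2(\mu)}^2}{4t}. \tag{10}
$$
The number $s_n$ exists by continuity, since $0\le\mathcal V\xi_n\le1$. By construction,
$$
\ell_n(\xi_n)\ge(1-\eta)2^{-k_n},\qquad \mathcal E_n(\xi_n)\le\frac{4^{-k_n}}{\theta R_n}. \tag{11}
$$

**Remark 4.** For one observable, the solution of the Poisson equation satisfies (8) with $\theta=1$ after normalization. For smooth $\xi$, we have $\mathcal V\xi=h|\nabla\xi|^2+o(h)$. So (9) is a truncated and smoothed step along the gradient found in [7], which is proportional to $|\nabla\phi_U|^2-\mathcal E_U(\phi_U)$ in the metric of $L^2(\mu_U)$.

### 3.2 Convergence of the method

Let $S_n=\sum_{i<n}s_i$. This quantity measures the total mass displaced by the first $n$ steps. The proof has three parts.

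- We bound the sum of the squared gradients of the smoothed collective variables, pointwise, in terms of $S_N$ (Lemma 5).
- We show that the method cannot take many steps without displacing mass or reducing the variance. This gives $N\le\Lambda^C(1+S_N)$ (Lemma 6).
- We test a nearly optimal potential against the collective variables. As long as the iterates are far from optimal, this gives $S_N\le\Lambda^C\sqrt N$, and so $N$ is bounded (Theorem 7).

**Lemma 5.** Let $0\le a\le b$. Then $\eta\le w_b\le e^{\eta b}$ and $\|\nabla^2U_b\|\le C(b+\log(1/\eta))/h$. Moreover,
$$
S_b\le(1+5\eta)\,\eta h\sum_{n<b}\mathcal E_n(\xi_n), \tag{12}
$$
$$
\mathcal E_a\le e^{S_b-S_a}\mathcal E_b,\qquad R_b\le e^{S_b-S_a}R_a, \tag{13}
$$
$$
\int\exp\Big(\eta\sum_{a\le n<b}\mathcal V\xi_n\Big)d\bar\mu\le\frac{e^{S_b-S_a}}{\eta}. \tag{14}
$$
Finally, there is a set $E$ with $\mu(E)\ge1/2$ such that, everywhere,
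$$
\sum_{a\le n<b}|\nabla P\xi_n|^2\le\frac{\alpha}{\eta h}\Big(S_b-S_a+\log\frac2\eta+\frac{\delta_E^2}{2h}\Big). \tag{15}
$$

*Proof.* By (9), $\eta\le w_{n+1}\le e^\eta w_n$. We have $\nabla^2U_b(x)=h^{-1}\mathrm{Id}-h^{-2}\Gamma$, where $\Gamma$ is the covariance of $\mathcal N(x,h\,\mathrm{Id})$ reweighted by $w_b$. The normalized weight is at most $e^{\eta b}/\eta$. The entropy inequality, applied to $\langle e,y-x\rangle^2/(4h)$ for unit vectors $e$, gives $\|\Gamma\|\le4h(\eta b+\log(\sqrt2/\eta))$. This proves the Hessian bound.

Let $g=\eta\mathcal V\xi_n\in[0,\eta]$ and $A=\int w_n(e^g-1)\,d\bar\mu$. By (4), $A\le(1+\eta)\eta\alpha h\,\mathcal E_n(\xi_n)$. Since $w_ne^g\ge\eta$,
$$
w_{n+1}\le w_ne^{g-s_n}+\eta(1-e^{-s_n}).
$$
Integrating gives $e^{s_n}\le1+A/(1-\eta)$, hence $s_n\le A/(1-\eta)$. As $(1+\eta)^2/(1-\eta)\le1+5\eta$, this proves (12).

Let $v=\eta\sum_{a\le n<b}\mathcal V\xi_n\ge0$. Iterating (9) gives $w_b\ge w_a\,e^{v-(S_b-S_a)}$. This implies (13). It also implies (14), because $w_a\ge\eta$ and $\int w_b\,d\bar\mu=1$.

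Since $\int Ge^v\,d\mu=\int e^v\,d\bar\mu$, the set $E=\{Ge^v\le2e^{S_b-S_a}/\eta\}$ has $\mu$-measure at least $1/2$. By (5), the left-hand side of (15) is at most $\alpha(\eta h)^{-1}Gv$. We conclude by applying (7) and minimizing over $x\in E$. ∎

The idea of the next lemma is the following. If many successive steps treated different wells of small mass, then the union of these wells would give a much better test function in (2), contradicting (8). If they treated the same wells, then these would soon cease to be metastable, by (15).

**Lemma 6.** If $R_n\ge1/(2L)$ for all $n<N$, then $N\le\Lambda^C(1+S_N)$.

*Proof.* **Step 1: the truncation levels.** By (8) and $\mu\le\mu_{U_n}/\eta$,
$$
\int|\nabla\varphi_n|^2d\mu\le\frac{2L}{\eta\theta}. \tag{16}
$$
A mean and a median differ by at most one standard deviation. Hence $\|\varphi_n\|_{L^2(\mu)}^2\le2\operatorname{Var}_\mu(\varphi_n)\le4e^B\kappa/(\eta\theta)$. By (10), the condition defining $k_n$ holds as soon as $2^k/k\ge e^B\kappa/(\eta^2\theta)$. So there is $\bar k\le C\Lambda$ such that $k_n\le\bar k$ for all $n<N$.

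**Step 2: epochs.** By (13), the sequence $Y_n=S_n+\log(R_0/R_n)$ is nondecreasing. Since $R_0\le C_P(\mu)/4$, we have $0\le Y_n\le S_N+B+\log\kappa$ for $n<N$.

Call *epoch* a maximal interval of indices $n<N$ on which the integer parts of $S_n$ and $Y_n$ are both constant. There are at most $1+2S_N+B+\log\kappa$ epochs. It therefore suffices to show that each has at most $\Lambda^C$ elements.

Fix an epoch $I=\{a,\dots,b-1\}$. Then $S_b-S_a\le2$. For $n\in I$, we have $\mathcal E_a\le e\,\mathcal E_n$ and $R_a\le eR_n$, so (11) gives
$$
R_a\,\mathcal E_a(\xi_n)\le e^2\,4^{-k_n}/\theta. \tag{17}
$$

**Step 3: moments.** Let $\Xi=(\xi_n)_{n\in I}$. By (15) and both parts of Lemma 3, for $p\ge B$,
$$
\|P\Xi-\mu(\Xi)\|_{L^p(\mu)}\le Cp\sqrt{\frac{\kappa}{L\eta h}}\,\Big(\sqrt{\log(1/\eta)}+p\sqrt{\frac{\kappa}{Lh}}\Big)\le\Lambda^Cp^2 .
$$
By (6), (14) and Jensen's inequality, $\|\Xi-P\Xi\|_{L^2(\mu)}^2\le\eta^{-1}\log(e^2/\eta)$. Taking $p=B$, we obtain
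$$
\sum_{n\in I}\operatorname{Var}_\mu(\xi_n)\le\Lambda^C .
$$
By (11), $\operatorname{Var}_\mu(\xi_n)\ge4\ell_n(\xi_n)^2\ge4^{-k_n}$. Therefore
$$
\#\{n\in I:k_n=k\}\le\Lambda^C4^k. \tag{18}
$$
Each $\xi_n$ has median $0$, so also $|\mu(\Xi)|^2\le\Lambda^C$, and $\|P\Xi\|_{L^p(\mu)}\le\Lambda^Cp^2$. Markov's inequality with $p=\max\{B,2\bar k\}$ then gives a number $1\le K\le\Lambda^C$ such that
$$
\mu(|P\Xi|>K)\le4^{-\bar k}. \tag{19}
$$

Set
$$
\varepsilon=\frac{\eta\sqrt\theta}{70\,\bar k^2},\qquad M=\big\lceil(2K/\varepsilon)^2\big\rceil\le\Lambda^C .
$$
We claim that *if $JM$ indices of $I$ have the same level $k_n=k$, then $2^k\le\Lambda^C$.* With (18), the claim shows that each of the $\bar k$ levels occurs at most $\Lambda^C$ times in $I$, which proves the lemma.

To prove the claim, select a set $I'$ of $M$ indices of level $k$. If $\mathcal F$ is finite, select them with the same observable. We may assume that $2^k\ge8M/\sqrt\theta$.

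**Step 4: a common observable.** We show that there are $f\in\mathcal F$ and functions $\lambda_n$, $n\in I'$, such that
$$
|\lambda_n|\le\tfrac12\xi_n^2,\qquad|\nabla\lambda_n|\le2|\xi_n|\,|\nabla\xi_n|,\qquad\ell_f(\lambda_n)\ge\frac{\eta}{2k^2}\,2^{-k}. \tag{20}
$$
Consider the top layer
$$
\zeta_n=\xi_n-T_{1/2}\xi_n=2^{-k}\big(T_{2^k}\varphi_n-T_{2^{k-1}}\varphi_n\big).
$$
Both $\zeta_n$ and $|\zeta_n|$ satisfy the first two bounds in (20). Since $k\ge2$ and $k_n=k$ is minimal,
$$
\ell_n(\zeta_n)\ge2^{-k}\Big(\frac{\eta}{k-1}-\frac\eta k\Big)\ge\frac{\eta}{k^2}\,2^{-k}.
$$
If $\mathcal F$ is finite, take $\lambda_n=\zeta_n$ and the common observable.

Suppose that $\mathcal F$ contains all observables. A median minimizes the $L^1$ deviation, so (2), (3) and (8) give $\|\varphi_n\|_{L^1(\mu)}\le2/\sqrt\theta$. Hence $\Omega=\bigcup_{n\in I'}\{|\xi_n|>1/2\}$ satisfies
$$
\mu(\Omega)\le4M2^{-k}/\sqrt\theta\le1/2 .
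$$
Take $f=\mathbf 1_\Omega$ and $\lambda_n=|\zeta_n|$. As $\lambda_n$ vanishes outside $\Omega$,
$$
\ell_f(\lambda_n)=(1-\mu(\Omega))\int|\zeta_n|\,d\mu\ge\tfrac12\ell_n(\zeta_n).
$$
This proves (20).

**Step 5: proof of the claim.** Define
$$
u=\Big(\frac1M\sum_{n\in I'}\xi_n^2\Big)^{1/2},\qquad g=\Big(\frac1M\sum_{n\in I'}|\nabla\xi_n|^2\Big)^{1/2},\qquad\lambda=\frac1M\sum_{n\in I'}\lambda_n .
$$
Then $|\nabla u|\le g$, $|\lambda|\le u^2/2\le1$ and $|\nabla\lambda|\le2ug$.

By (4), (6) and (16), $\|\xi_n-P\xi_n\|_{L^2(\mu)}^2\le4^{-k}/\theta$ for $n\in I'$. Since $\varepsilon\sqrt M/2\ge K$, the triangle inequality and (19) give
$$
\mu(u>\varepsilon)\le4^{-\bar k}+\frac{4}{\varepsilon^2M}\sum_{n\in I'}\|\xi_n-P\xi_n\|_{L^2(\mu)}^2\le\Lambda^C4^{-k}. \tag{21}
$$

Let $\chi(s)=\min\{1,(2-s)_+\}$ and $\psi=\lambda\,\chi(u/\varepsilon)$. Then $|\nabla\psi|\le6\varepsilon g$. By (2) for the potential $U_a$, and by (17),
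$$
\ell_f(\psi)\le\sqrt{R_a\,\mathcal E_a(\psi)}\le\frac{6e\,\varepsilon}{\sqrt\theta}\,2^{-k}\le\frac{\eta}{4k^2}\,2^{-k}.
$$
The function $\lambda-\psi$ is bounded by $1$ and vanishes on $\{u\le\varepsilon\}$. So (20) and (21) yield
$$
\frac{\eta}{2k^2}\,2^{-k}\le\ell_f(\lambda)\le\frac{\eta}{4k^2}\,2^{-k}+\Lambda^C4^{-k}.
$$
Since $k\le\bar k\le C\Lambda$, it follows that $2^k\le\Lambda^C$. ∎

We can now prove the main result.

**Theorem 7 (Dimension-free global convergence).** There is a universal constant $C$ with the following property. Suppose that Assumption 1 holds, and let the pairs $(f_n,\varphi_n)$ be arbitrary subject to (8). Then there is $n\le\Lambda^C$ such that
$$
\Sigma[U_n]\le\frac{1+C\eta}{\theta}\,\max\Big\{\Sigma_*,\frac1L\Big\}.
$$
This potential is smooth and satisfies
$$
\frac{d\mu}{d\mu_{U_n}}\le\frac1\eta,\qquad|U_n|\le\Lambda^C,\qquad\|\nabla^2U_n\|\le L\Lambda^C .
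$$

*Proof.* Let $\bar R=\frac12\max\{\Sigma_*,1/L\}$. Choose a universal constant $C_0$ such that
$$
(1-\eta)\sqrt{1+C_0\eta}-\eta\ge(1+2\eta)\sqrt{1+5\eta}\qquad\text{for all }\eta\in(0,1/4]. \tag{22}
$$
Suppose that $N\ge1$ and that $\theta R_n\ge(1+C_0\eta)\bar R$ for all $n<N$. We show that $N\le\Lambda^C$. The bounds on $U_n$ then follow from Lemma 5.

Let $\mathbf e^2=\sum_{n<N}\mathcal E_n(\xi_n)$. By (11),
$$
\Big(\sum_{n<N}\ell_n(\xi_n)^2\Big)^{1/2}\ge(1-\eta)\sqrt{(1+C_0\eta)\bar R}\;\mathbf e. \tag{23}
$$

We now bound the left-hand side from above. Take $U$ with $\Sigma[U]\le2(1+\eta)\bar R$, and let $E$ be the set in (15) for $a=0$ and $b=N$. Set $r=\sqrt h\,N^{1/4}$ and $\chi_r=\min\{1,(2-\delta_E/r)_+\}$. Decompose
$$
\xi_n=\chi_rP\xi_n+(1-\chi_r)P\xi_n+(\xi_n-P\xi_n).
$$

The first term is bounded and Lipschitz, so $\ell_n(\chi_rP\xi_n)^2\le(1+\eta)\bar R\,\mathcal E_U(\chi_rP\xi_n)$ by (2). The cutoff vanishes where $\delta_E\ge2r$, and $|P\xi_n|\le1$. By (15), almost everywhere,
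$$
\Big(\sum_{n<N}|\nabla(\chi_rP\xi_n)|^2\Big)^{1/2}\le\sqrt{\frac{\alpha}{\eta h}}\Big(S_N+\log\frac2\eta+2\sqrt N\Big)^{1/2}+\frac{\sqrt N}{r}.
$$
The right-hand side is constant, so it also bounds $\big(\sum_n\mathcal E_U(\chi_rP\xi_n)\big)^{1/2}$. No quantitative regularity of $U$ is used.

For the second term, Lemma 3 and $1/L\le2\bar R$ give
$$
\big|\ell_n\big((1-\chi_r)P\xi_n\big)\big|\le\mu(\delta_E>r)\le\frac{CB\sqrt{\kappa\bar R}}{r}.
$$

For the third term, (4), (6) and $\mu\le\mu_{U_n}/\eta$ give
$$
\ell_n(\xi_n-P\xi_n)^2\le\frac{\alpha h}{4\eta}\,\mathcal E_n(\xi_n)\le\eta^2\bar R\,\mathcal E_n(\xi_n).
$$

Combine these three bounds with (23), using the triangle inequality in $\mathbb R^N$, and multiply by $\sqrt{\eta h/\bar R}$. With (22), we obtain
$$
(1+2\eta)\sqrt{(1+5\eta)\eta h}\;\mathbf e\le(1+\eta)\Big(S_N+\log\frac2\eta+2\sqrt N\Big)^{1/2}+CB\sqrt\kappa\,N^{1/4}.
$$
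By (12), the left-hand side is at least $(1+2\eta)\sqrt{S_N}$. Therefore
$$
\eta\sqrt{S_N}\le C\sqrt{\log(2/\eta)}+CB\sqrt\kappa\,N^{1/4},
$$
so that $S_N\le\Lambda^C\sqrt N$. Since $R_n\ge\bar R\ge1/(2L)$ for $n<N$, Lemma 6 gives $N\le\Lambda^C\sqrt N$, and the result follows. ∎

**Remark 8.** The term $1/L$ can be made as small as desired, because Assumption 1 remains true when $L$ and $\kappa$ are multiplied by the same factor larger than 1. Some dependence on the barrier height is necessary for this method. Indeed $w_{n+1}\le e^\eta w_n$, so one step reduces $\Sigma$ by a factor at most $e^\eta$.

## 4 One observable versus all observables

In this section, $f$ ranges over all observables. We compare
$$
\sup_f\inf_U\sigma_f^2[U]\qquad\text{and}\qquad\inf_U\sup_f\sigma_f^2[U]=\Sigma_* .
$$
For log-concave $\mu$ on $\mathbb R^d$, both are of order $C_P(\mu)$. This follows from (2), (3) and a theorem of E. Milman [19], according to which $C_P(\mu)$ is of the order of $\sup\|\varphi-\mu(\varphi)\|_{L^1(\mu)}^2$ over 1-Lipschitz $\varphi$. We show that for multimodal targets their ratio can be polynomial in $d$.

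The target is built from a Reed–Muller code. The use of such codes in geometric counterexamples, and the passage from a code to its cosets, are inspired by [3] and [15].

Let $t$ be a large integer and let $q\in[t^{10},2t^{10}]$ be prime. All polynomials below belong to $\mathbb F_q[x,y]$. Define
$$
\mathcal C=\Big\{c\in\mathbb F_q^{\,\mathbb F_q^2}:\ \sum_{a\in\mathbb F_q^2}c_aF(a)=0\ \text{ whenever }\deg F\le7t\Big\}.
$$
The *weight* of a vector is its number of nonzero coordinates. We embed $\mathcal C$ in $\mathbb R^{q^3}$ by $\iota(c)=(e_{c_a})_a$, where $(e_s)_{s\in\mathbb F_q}$ is the canonical basis of $\mathbb R^q$. Thus $|\iota(c)-\iota(c')|^2$ is twice the weight of $c-c'$.

**Lemma 9.** There is a set $\mathcal P\subset\mathbb F_q^2$ of $t^3$ points such that, for every $j\ge1$, each nonzero polynomial of degree at most $j$ has fewer than $8j^2$ zeros in $\mathcal P$.

*Proof.* Only $j\le t^2$ matters. Draw $t^3$ independent uniform points. A nonzero polynomial of degree at most $j$ has at most $jq$ zeros. It therefore vanishes at $8j^2$ of the points with probability at most $(t^3j/q)^{8j^2}\le q^{-4j^2}$. There are at most $q^{3j^2}$ such polynomials, and two of the points coincide with probability at most $t^6/q^2$. A union bound concludes. ∎

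The next lemma shows that many coordinates in $\mathcal P$ can be changed together at low cost.

**Lemma 10.** Every $u\in\mathbb F_q^{\mathcal P}$ of weight $m$ is the restriction to $\mathcal P$ of some $c\in\mathcal C$ of weight at most $m+Ct\sqrt m$.

*Proof.* Let $m\ge1$ and $j=\lfloor\sqrt{m/8}\rfloor$. By Lemma 9, no nonzero polynomial of degree at most $j$ vanishes on the support of $u$. The support therefore contains a set $A$ of $(j+1)(j+2)/2\ge m/16$ points on which these polynomials interpolate arbitrary values.

For $\lambda\in\mathbb F_q$, let
$$
F_\lambda=x^{j+3}-y^{j+2}+\lambda x^{j+1}+H_\lambda,
$$
where $H_\lambda$ is the polynomial of degree at most $j$ that makes $F_\lambda$ vanish on $A$. Give $x$ and $y$ the degrees $j+2$ and $j+3$. The leading part of $F_\lambda$ is then $x^{j+3}-y^{j+2}$, which is irreducible because the exponents are coprime. Hence $F_\lambda$ is irreducible.

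We have $F_\lambda=F_0+\lambda\widetilde F$, where $\widetilde F\ne0$ has degree $j+1$. Each point where $\widetilde F\neq0$ is a zero of some $F_\lambda$. So one $F_\lambda$ has at least $(q^2-(j+1)q-t^3)/q\ge q/2$ zeros outside $\mathcal P$. Let $A'$ consist of $7t(j+3)+1$ of them.

By Bézout's theorem, a polynomial of degree at most $7t$ that vanishes on $A'$ is a multiple of $F_\lambda$, so it also vanishes on $A$. On these polynomials, each evaluation at a point of $A$ is thus a linear combination of evaluations at points of $A'$. Consequently, some $c\in\mathcal C$ is supported in $A\cup A'$ and agrees with $u$ on $A$.

Subtract its restriction from $u$ and iterate. The weight of $u$ is multiplied by at most $15/16$ each time, so the sets $A'$ have total size at most $Ct\sqrt m$. ∎

In contrast, the coordinates in $\mathcal P$ can be read by functions few of which vary at any given point. Fix $b\colon\mathbb F_q\to\{0,1\}$ taking the value $1$ exactly $(q-1)/2$ times.

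**Lemma 11.** There are Lipschitz functions $\phi_p\colon\mathbb R^{q^3}\to[0,1]$, $p\in\mathcal P$, which vanish at distance at least $t$ from $\iota(\mathcal C)$ and satisfy
$$
\phi_p(\iota(c))=b(c_p)\quad(c\in\mathcal C),\qquad\sum_{p\in\mathcal P}|\nabla\phi_p|^2\le Ct\quad\text{a.e.}
$$

*Proof.* For $i\in\{0,1\}$, let $O_p^i$ be the set of points $z=(z_a)_a$ for which there are $c\in\mathcal C$ and a polynomial $F$ of degree at most $3t$ such that
$$
b(c_p)=i,\qquad F(p)\ne0,\qquad|z_a-e_{c_a}|<\tfrac12\ \text{ whenever }F(a)\ne0 .
$$
These sets are open. Taking $F=1$ shows that $\iota(c)\in O_p^{b(c_p)}$.

Let $z\in O_p^0$ and $z'\in O_p^1$, with witnesses $(c,F)$ and $(c',F')$. The set
$$
W=\{a:F(a)F'(a)\ne0,\ c_a\ne c'_a\}
$$
contains $p$. Suppose that $|W|\le t$. Multiply $FF'$, for each $a\in W\setminus\{p\}$, by an affine function that vanishes at $a$ but not at $p$. The product $H$ has degree at most $7t$, and
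$$
\sum_a(c_a-c'_a)H(a)=(c_p-c'_p)H(p)\ne0 ,
$$
which contradicts the definition of $\mathcal C$. So $|W|>t$. For $a\in W$, we have $|z_a-z'_a|\ge\sqrt2-1$, and hence $|z-z'|\ge\sqrt t/3$.

It follows that $g_p=\min\{1,\,3\operatorname{dist}(\cdot,O_p^0)/\sqrt t\}$ equals $i$ on $O_p^i$, and $|\nabla g_p|^2\le9/t$.

Suppose now that $|z-\iota(c)|\le t$ for some $c\in\mathcal C$. At most $4t^2$ points $a$ satisfy $|z_a-e_{c_a}|\ge1/2$. The polynomials of degree at most $3t$ form a space of larger dimension, so some nonzero $F$ among them vanishes at all these points. By Lemma 9, $F(p)\neq0$ for all but $72t^2$ points $p\in\mathcal P$. For such $p$, the function $g_p$ is constant near $z$. Therefore $\sum_p|\nabla g_p(z)|^2\le Ct$.

Finally, let $\phi_p=g_p\cdot\big(1-\operatorname{dist}(\cdot,\iota(\mathcal C))/t\big)_+$. The cutoff contributes at most $C|\mathcal P|/t^2=Ct$ to the sum. ∎

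**Theorem 12 (The price of a single potential).** For infinitely many $d$, there is a smooth potential $V$ on $\mathbb T^d$ such that
$$
\inf_U\sup_f\sigma_f^2[U]\ \ge\ c\,d^{1/280}\,\sup_f\inf_U\sigma_f^2[U].
$$

*Proof.* Let $n=q^4$ and $d=nq^3=q^7$. Draw $u$ uniformly in $\mathbb F_q^{\mathcal P}$. Given $u$, draw $c^1,\dots,c^n$ independently and uniformly among the codewords whose restriction to $\mathcal P$ is $u$. Set
$$
X=n^{-1/2}\big(\iota(c^1),\dots,\iota(c^n)\big).
$$
Let $\mu$ be the law on $\mathbb T^d$ of $X$ plus a small independent Gaussian vector. Its density is smooth and positive.

**All observables.** For $x=(x_1,\dots,x_n)\in[-\pi,\pi)^d$, let
$$
\Phi_p(x)=\frac1n\sum_{i=1}^n\phi_p(\sqrt n\,x_i).
$$
Each summand vanishes unless $x_i\in(-1,1)^{q^3}$, so $\Phi_p$ is a Lipschitz observable on $\mathbb T^d$. By Lemma 11, $\sum_p|\nabla\Phi_p|^2\le Ct$ and $\Phi_p(X)=b(u_p)$. If the noise is small enough, then $\operatorname{Var}_\mu(\Phi_p)\ge1/6$ for all $p$. Apply (2) with $f=\varphi=\Phi_p$ and sum over $p$:
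$$
\frac{t^3}{36}\le Ct\,\sup_f\sigma_f^2[U]\qquad\text{for every }U.
$$
Hence $\inf_U\sup_f\sigma_f^2[U]\ge ct^2$.

**One observable.** We use the following fact. Let $F$ be a function of $k$ independent variables. Suppose that it changes by at most $\omega(m)$ when $m$ variables are changed, where $\omega$ is concave and increasing. Then
$$
\mathbb E|F-\mathbb EF|\le4\,\omega(\sqrt k). \tag{24}
$$
Indeed, let $m_F$ be a median of $F$. The Hamming distance to $\{F\le m_F\}$ has median $0$, and has variance at most $k$ by the Efron–Stein inequality. Its mean is thus at most $\sqrt k$, and Jensen's inequality gives $\mathbb E(F-m_F)_+\le\omega(\sqrt k)$. The negative part is treated in the same way.

Let $\varphi$ be 1-Lipschitz. Conditionally on $u$, apply (24) to $\varphi(X)$ with $k=n$ and $\omega(m)=\sqrt{2q^2m/n}$. This gives $\mathbb E|\varphi(X)-\bar\varphi(u)|\le C$, where $\bar\varphi(u)=\mathbb E[\varphi(X)\,|\,u]$.

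Suppose that $u$ and $u'$ differ in $m$ coordinates. Add to every $c^i$ the extension of $u'-u$ given by Lemma 10. This couples the two conditional laws and shows that
$$
|\bar\varphi(u)-\bar\varphi(u')|\le C\big(m+t\sqrt m\big)^{1/2}.
$$
By (24) with $k=t^3$, we get $\mathbb E|\bar\varphi(u)-\mathbb E\bar\varphi(u)|\le Ct^{7/8}$.

For small noise, it follows that $\|\varphi-\mu(\varphi)\|_{L^1(\mu)}\le Ct^{7/8}$ for every 1-Lipschitz $\varphi$. By (3) and Lemma 16 in the appendix, $\inf_U\sigma_f^2[U]\le Ct^{7/4}$ for every $f$. The ratio is therefore at least $ct^{1/4}$, and $d\le2^7t^{70}$. ∎

## 5 Examples

In these examples, $\eta$ and $\theta$ are fixed and $\mathcal F$ contains all observables.

**Example 13 (Low temperature).** Let $V=\beta V_0$ on $\mathbb T^d$, with $\beta\ge1$, $|V_0|\le1$ and $\nabla^2V_0\ge-\mathrm{Id}$. Assumption 1 holds with $\pi$ uniform, $L=\kappa=\beta$ and $B=2\beta$. The unbiased variance can be exponentially large in $\beta$. Theorem 7 gives a number of steps polynomial in $\beta$, uniformly in $d$ and $V_0$, with no condition on the critical points.

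**Example 14 (Exponentially many metastable states).** On $\mathbb T^d$ with $d\ge m$, let
$$
V(x)=m\sum_{i=1}^m\cos(2x_i)+W(x),
$$
where $W$ is any smooth function of all the coordinates with $|W|\le m/10$ and $\|\nabla^2W\|\le m^2$. Products of cutoffs that vary only where $\cos(2x_i)\ge0$ give $2^m$ test functions with disjoint supports. Their Rayleigh quotients are at most $Cm^{3/2}e^{-4m/5}$. For large $m$, the operator $-\mathcal L_0$ thus has at least $2^m$ eigenvalues below $e^{-m/2}$. Nevertheless $\Lambda$ is polynomial in $m$, so polynomially many collective variables suffice.

**Example 15 (Gaussian reference measure).** Let $V(x)=|x|^2/2+V_1(x)$ on $\mathbb R^d$, with $0\le V_1\le B$, $\nabla^2V_1\ge-L\,\mathrm{Id}$ and $L\ge1$. This is the form of a posterior with a Gaussian prior and a bounded misfit. Assumption 1 holds with $\kappa=L$. As long as $B$ and $L$ stay bounded, refining the discretization of the unknown does not increase the bound on the number of steps.

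## 6 Conclusions and perspectives for future works

Repeatedly learning one slow variable and lowering the potential where it changes is, after regularization, a globally convergent method for optimal importance sampling. It tolerates inaccurate learning, it produces regular potentials, and its number of steps does not depend on the dimension.

Theorem 7 has two limitations. First, it counts steps and not arithmetic operations. Each step requires an approximate maximizer in (2), as well as Gaussian convolutions and averages under $\mu$, and these can be expensive. Second, it concerns the regularized update (9), and says nothing about the descent with line search used in [7].

We have not optimized the exponents in Theorems 7 and 12, and their sharp values are open. It would also be useful to know whether Theorem 7 remains true when each update depends only on the value of the learned variable, as in free energy biasing, and not on its local variance.

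## A Technical auxiliary results

*Proof of Lemma 3.* Let $\tau=\kappa/L$ and $g=|F-\pi(F)|$, with all norms taken under $\pi$ unless specified. For $s\ge2$, apply the Poincaré inequality to $g^{s/2}$ and use Hölder's inequality:
$$
\|g\|_s^s\le\|g\|_{s/2}^s+\frac{\tau s^2}{4}\,\|g\|_s^{s-2}\,\|DF\|_s^2 .
$$
Hence $\|g\|_s^2\le\|g\|_{s/2}^2+\frac{\tau s^2}{4}\|DF\|_s^2$. Iterate over $s=p,p/2,\dots$ until the exponent falls below $2$, and use $\|g\|_2^2\le\tau\|DF\|_2^2$. This gives $\|g\|_p\le p\sqrt\tau\,\|DF\|_p$.

Since $p\ge B$ and $\mu\le e^B\pi$, we have $\|\cdot\|_{L^p(\mu)}\le e\,\|\cdot\|_{L^p(\pi)}$. The first assertion follows, because $\|F-\mu(F)\|_{L^p(\mu)}\le2\|g\|_{L^p(\mu)}$.

For the second, take $F=\min\{\delta_E,r\}$. Then $\|F-\pi(F)\|_{L^p}\le ep\sqrt\tau$ under both measures. As $F=0$ on $E$ and $\mu(E)\ge1/2$, this forces $\pi(F)\le Cp\sqrt\tau$. It remains to let $r\to\infty$. ∎

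The next lemma adapts to smooth potentials the link between mass optimization and optimal transport found in [6].

**Lemma 16.** Let $V$ be smooth on $\mathbb T^d$, let $f$ be an observable, and let $W_f$ be the supremum of $\ell_f(\varphi)$ over 1-Lipschitz $\varphi$. Then $\inf_U\sigma_f^2[U]\le4W_f^2$.

*Proof.* We may assume that $W_f>0$. By Kantorovich duality, the positive and negative parts of $(f-\mu(f))\mu$ admit a coupling with total transport distance $W_f$. Integrate arc length along minimizing geodesics against this coupling, and normalize. We obtain a probability measure $\rho$ such that $|\ell_f(\varphi)|\le W_f\int|\nabla\varphi|\,d\rho$ for smooth $\varphi$.

For small $h>0$, let $\bar\rho$ be the convolution of $\rho$ with $\mathcal N(0,h\,\mathrm{Id})$. Set $w=\frac12(1+d\bar\rho/d\bar\mu)$ and $U=-\log Gw$. Then $U$ is smooth and $\mu_U=(Gw)\mu$. For Lipschitz $\varphi$, (4)–(6) give
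$$
\ell_f(P\varphi)^2\le\frac{\alpha W_f^2}{h}\int\mathcal V\varphi\,d\bar\rho\le2\alpha^2W_f^2\,\mathcal E_U(\varphi),\qquad\ell_f(\varphi-P\varphi)^2\le\frac{\alpha h}{2}\,\mathcal E_U(\varphi).
$$
We conclude by using (2) and letting $h\to0$. ∎
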